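# K-Cuts versus Fixed Libraries of Group Cuts on a Random Tableau

Claude

*Autonomous unpublished manuscript*

A *k-cut* is the Gomory mixed integer cut of an integer multiple of a tableau row. We ask whether some other list of Gomory–Johnson functions, fixed in advance, gives a better LP bound than a list of k-cuts. We consider a pure integer tableau whose $n$ nonbasic columns are independent and uniform modulo 1. For every fixed objective, $K$ k-cuts of one row with pairwise coprime multipliers do at least as well as any $N$ prescribed minimal functions, on any number of rows, except with probability $90n\sqrt{N/K}$. Arbitrary multipliers cost only a factor $K^{o(1)}$ in this estimate. For reduced costs $1,2,\dots,n$, with $n\ge 2\ln K$ and no side constraints, $K$ k-cuts together give a bound asymptotic to $2.629\ldots\ln K$, while the best of them gives $\ln K$. For the same costs, we determine the gap closed by all the k-cuts of a random cyclic group problem of large prime order.

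(*Integer Programming; K-cut; Group Problem; Probabilistic Analysis*)

---

## 1. Introduction

The group problem of Gomory [14] and Gomory and Johnson [15] turns subadditive functions into cutting planes. It supplies infinitely many formulas, from one tableau row or from several. The Gomory mixed integer cut (GMIC) is one of the simplest.

Cornuéjols, Li and Vandenbussche [7] studied the k-cuts, obtained by multiplying a row by an integer $k$ before applying the GMIC formula. Taking the fractional part of a tableau entry to be uniform, they showed that a k-cut and the GMIC are equally likely to beat each other on a given variable. In their knapsack experiments no multiplier stood out, but ten or fifty k-cuts together closed much more of the gap than one.

More elaborate functions followed, such as the two-step MIR functions of Dash and Günlük [8]. Their computational benefit has been modest. Fischetti and Saturni [13] found little gain from interpolated group cuts. Dash and Günlük [9] found many instances where one round of GMICs leaves no violated group cut from the same rows.

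The closest theoretical result is due to Basu, Conforti, Di Summa and Zambelli [3]. They proved that the GMIC maximizes the volume cut off by a single inequality in the infinite group problem. Aliev and Letchford [2] studied the choice of a single good multiple of a random Chvátal–Gomory cut. Basu, Cornuéjols and Molinaro [4] compared the split and triangle closures of random two-row continuous relaxations. These results do not say which list of functions works best as a whole. Cuts that are good individually may be nearly redundant together, and the k-cuts of a row are strongly dependent.

With independent cuts, we would be facing a question about convex hulls of random points. Dyer, Füredi and McDiarmid [10] treated the cube by large deviations, and Hayakawa, Lyons and Oberhauser [17] gave general bounds in terms of halfspace depth. Both assume independent points. The k-cuts of a row are not even pairwise independent, since all of them are determined by the same $n$ numbers.

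Here we compare a set of k-cuts with an arbitrary *library* of $N$ minimal functions, by the LP bound that each gives when all its cuts are added. The nonbasic columns are independent and uniform modulo 1. The library, the objective and any convex side constraints are fixed before the columns are drawn. Section 2 contains the definitions and a correlation inequality for k-cuts that does not depend on the dimension. Section 3 shows that $O(n^2N/\varepsilon^2)$ k-cuts of a single row match or beat the library with probability $1-\varepsilon$, with no loss in the value of the bound. The dependence on $N$ is best possible, and polynomial dependence on $n$ is necessary.

Section 4 estimates the bound itself when there are no side constraints. For reduced costs $c_j=j$ and enough variables, $K$ k-cuts give about $\kappa\ln K$, where

$$\kappa=\frac{2}{\ln(2\pi)-\gamma-\frac12}=2.629\ldots$$

and $\gamma$ is Euler's constant. No library of the same size has a larger constant. With these costs and a cyclic group of prime order $D$, all the k-cuts together close a fraction of the gap asymptotic to $2\pi^2\kappa/(3\ln D)$. Section 5 adds continuous variables.

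Our results cover every rule that selects cuts from a finite library after seeing the tableau. They do not cover functions constructed from the tableau, or side constraints that depend on it, such as nonnegativity of the basic variables.

## 2. k-cuts and libraries of group cuts

Let $\mathbb T=\mathbb R/\mathbb Z$. Reading $m$ rows of a pure integer tableau modulo 1 gives

$$\sum_{j=1}^n f_jx_j=f_0\ \text{ in }\mathbb T^m,\qquad x\in\mathbb Z^n_+. \tag{1}$$

We fix $f_0\ne0$. Except in Theorem 4, which treats rational data, $f_1,\dots,f_n$ are independent and uniform in $\mathbb T^m$. Throughout, $U$ is a uniform point of $[0,1]^n$ and $V$ is a uniform point of $[0,1]$.

A *minimal function* is a Borel function $\varphi:\mathbb T^m\to[0,1]$ with

$$\varphi(0)=0,\qquad \varphi(r+r')\le\varphi(r)+\varphi(r'),\qquad \varphi(r)+\varphi(f_0-r)=1.$$

It gives the valid cut $\alpha^\varphi x\ge1$, where $\alpha^\varphi_j=\varphi(f_j)$ [15]. A *library* is a finite set of minimal functions.

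For $0<\theta<1$, define $g_\theta$ on $\mathbb T$ by $g_\theta(r)=\min\{r/\theta,(1-r)/(1-\theta)\}$ for $0\le r\le1$. Let $k\in\mathbb Z^m$ be such that the fractional part $\theta_k$ of $kf_0$ is nonzero. The *k-cut* is

$$\alpha^kx\ge1,\qquad \alpha_j^k=g_{\theta_k}(kf_j). \tag{2}$$

It comes from a minimal function. The k-cuts of [7] are those where $k$ is a multiple of a unit vector, and we then regard $k$ as an integer. Since $k$ and $-k$ give the same cut, a *multiplier* will mean a vector $k$ with $\theta_k\ne0$ whose first nonzero entry is positive.

The set $\{g_\theta\le s\}$ is an arc of length $s$ for $0\le s\le 1$. Hence every $\alpha^k$ has the distribution of $U$.

DEFINITION 1. *Fix reduced costs $c\in\mathbb R^n_+$ and a closed convex set $X\subseteq\mathbb R^n_+$. The bound of a library $\mathcal F$ is*

$$z(\mathcal F)=\inf\{cx:\ x\in X,\ \alpha^\varphi x\ge1\text{ for all }\varphi\in\mathcal F\},$$

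*with $\inf\emptyset=+\infty$. For a finite set $\mathcal K$ of multipliers, $z(\mathcal K)$ is the bound of the corresponding k-cuts.* □

The following example shows how the dependence among k-cuts can hurt them.

EXAMPLE 1. Let $m=1$, $f_0=\frac12$, $X=\mathbb R^n_+$ and $c=(1,\dots,1)$. Let $\mathcal F$ consist of the single minimal function that equals $\frac12$ outside $\{0,\frac12\}$. Then $z(\mathcal F)=2$ almost surely.

Let $\mathcal K$ consist of the odd $k\le K$. If $|f_j-\frac12|<\frac1{4K}$ for some $j$, then $\alpha^k_j>\frac12$ for all $k\in\mathcal K$, and the variable $x_j$ alone gives $z(\mathcal K)<2$. So one function beats all these k-cuts with probability at least $1-(1-\frac1{2K})^n$. This is close to 1 when $K$ is much smaller than $n$. □

To measure the dependence, note that two multipliers $k,l$ are either linearly independent, or of the form $k=p\nu$, $l=q\nu$ with $\nu\in\mathbb Z^m$ and $p,q$ coprime positive integers. Put $\rho(k,l)=0$ in the first case and $\rho(k,l)=1/\sqrt{pq}$ in the second.

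DEFINITION 2. *The effective size of a nonempty finite set $\mathcal K$ of multipliers is*

$$K^*=|\mathcal K|^2\Big/\sum_{k,l\in\mathcal K}\rho(k,l).\qquad\square$$

LEMMA 1. *(i) For pairwise linearly independent multipliers, $K^*=|\mathcal K|$.*

*(ii) For pairwise coprime multipliers of one row, $K^*\ge|\mathcal K|/5$.*

*(iii) For the set of all multipliers $k\le K$ of one fractional row, $K^*\ge K/(16(1+\ln K))$.*

*(iv) For every $\varepsilon>0$ there is $C_\varepsilon$ such that $K^*\ge|\mathcal K|^{1-\varepsilon}/C_\varepsilon$ for every $\mathcal K$.*

PROOF. Part (i) is immediate. Within one row, $\rho(k,l)=\gcd(k,l)/\sqrt{kl}$. We use $\sum_{p\le y}p^{-1/2}\le2\sqrt y$.

In (ii), the sum of the $\rho(k,l)$ is at most $|\mathcal K|+(\sum_{k\in\mathcal K}k^{-1/2})^2\le5|\mathcal K|$.

In (iii), we have $|\mathcal K|\ge K/2$. Grouping pairs by their greatest common divisor $d$ bounds the sum by

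$$\sum_{d\le K}\Big(\sum_{p\le K/d}p^{-1/2}\Big)^2\le4K(1+\ln K).$$

For (iv), we use a theorem of Dyer and Harman [11]; see also [1]. For any $M\ge3$ distinct positive integers, the sum of $\gcd(k,l)/\sqrt{kl}$ over all pairs is at most $CM\exp(C\ln M/\ln\ln M)$, with $C$ absolute. The sum is therefore at most $C_\varepsilon M^{1+\varepsilon}$ for all $M\geq 1$. Apply this to the multipliers on each ray through the origin and add. □

The next lemma says that no minimal function has more widely spread values than a k-cut. The idea of sorting the values and applying a sumset inequality is from [3].

LEMMA 2. *For every minimal function $\varphi$ and every continuous convex function $\Phi$ on $[0,1]^n$, we have $E\,\Phi(\alpha^\varphi)\le E\,\Phi(U)$.*

PROOF. The coordinates are independent and can be replaced one at a time, so we may assume $n=1$. For $0<s<1$, let $h(s)=\min\{y:\Pr(\varphi(f_1)\le y)\ge s\}$, and let $H(s)=\int_0^sh$.

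Kneser's inequality [18] states that the sum of two nonempty measurable sets $A,B\subseteq\mathbb T^m$ has inner measure at least $\min\{1,|A|+|B|\}$. Applied to sublevel sets of $\varphi$, it gives $h(s)\le h(s')+h(s-s')$ for $0<s'<s<1$. Integrating over $s'$ yields $sh(s)\le2H(s)$, so $H(s)/s^2$ is nonincreasing.

The identity $\varphi(r)+\varphi(f_0-r)=1$ gives $H(1)=\frac12$. Thus $H(s)\ge s^2/2$, and for every $y$,

$$E(y-\varphi(f_1))_+=\max_{0\le s\le1}(ys-H(s))\le\max_{0\le s\le1}(ys-s^2/2)=E(y-V)_+. \tag{3}$$

Both $\varphi(f_1)$ and $V$ have mean $\frac12$. A continuous convex function on $[0,1]$ is a uniform limit of functions consisting of an affine part and a nonnegative combination of the functions $(y-\cdot)_+$. The lemma follows. □

We now bound the dependence among k-cuts. The use of greatest common divisor sums for dilated functions of one variable goes back to Koksma; see [1]. We need an estimate in $n$ variables that remains useful for events of very small probability.

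For a function $F$ on $[0,1]^n$, write $\overline F=|\mathcal K|^{-1}\sum_{k\in\mathcal K}F(\alpha^k)$. Then $E\overline F=EF(U)$.

LEMMA 3. *Let $F$ be a bounded Borel function that is nonincreasing in each coordinate. For any multipliers $k,l$,*

$$|\mathrm{Cov}(F(\alpha^k),F(\alpha^l))|\le2\rho(k,l)\,\mathrm{Var}\,F(U).$$

*Consequently, $\mathrm{Var}\,\overline F\le2\,\mathrm{Var}\,F(U)/K^*$.*

PROOF. If $k,l$ are linearly independent, then $r\mapsto(kr,lr)$ is a homomorphism of $\mathbb T^m$ onto $\mathbb T^2$. It preserves the uniform distribution, so $\alpha^k$ and $\alpha^l$ are independent.

For the other case, assume $EF(U)=0$. Let $T_q$ be the operator that averages a function on $\mathbb T^n$ over the translations by $(\frac1q\mathbb Z/\mathbb Z)^n$. We claim that $G(\xi)=F(g_\theta(\xi_1),\dots,g_\theta(\xi_n))$ satisfies

$$\|T_qG\|_2^2\le\tfrac2q\|G\|_2^2. \tag{4}$$

First let $n=1$. For an arc $B$ we have $|T_q1_B-|B||\le1/q$ everywhere. So for arcs $A\subseteq B$,

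$$\mathrm{Cov}(T_q1_A,T_q1_B)=E\big[T_q1_A\cdot(T_q1_B-|B|)\big]\le\frac{|A|}q=\frac{E[1_A1_B]}q.$$

Suppose that $h\ge0$ is bounded and that its superlevel sets are arcs, possibly empty or all of $\mathbb T$. Writing $h=\int_0^\infty1_{\{h>y\}}\,dy$, we obtain $\mathrm{Var}(T_qh)\le\|h\|_2^2/q$. The positive and negative parts of $G$ are both of this kind. Therefore

$$\|T_qG\|_2\le(\|G_+\|_2+\|G_-\|_2)/\sqrt q\le\sqrt{2/q}\,\|G\|_2.$$

For general $n$, write $G=\sum_j\Delta_j$, where

$$\Delta_j=E[G\mid\xi_1,\dots,\xi_j]-E[G\mid\xi_1,\dots,\xi_{j-1}].$$

When $\xi_1,\dots,\xi_{j-1}$ are fixed, $\Delta_j$ is a nonincreasing function of $g_\theta(\xi_j)$ with mean zero. Averaging in coordinate $j$ thus multiplies its squared norm by at most $2/q$. Averaging in the other coordinates does not increase the norm. Both $\Delta_j$ and $T_q\Delta_j$ depend only on $\xi_1,\dots,\xi_j$ and have mean zero in $\xi_j$. So the $\Delta_j$ are orthogonal, as are the $T_q\Delta_j$. Summing over $j$ proves (4).

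Now let $k=p\nu$ and $l=q\nu$ with $p,q$ coprime. The vector $\xi=(\nu f_1,\dots,\nu f_n)$ is uniform in $\mathbb T^n$. We have $F(\alpha^k)=G(p\xi)$ and $F(\alpha^l)=G'(q\xi)$, where $G,G'$ are defined as above from $\theta_k,\theta_l$.

Translating $\xi$ by $w\in(\frac1q\mathbb Z/\mathbb Z)^n$ leaves $q\xi$ unchanged, and $pw$ runs through the same group as $w$. Averaging over $w$, and then doing the same with $p$ and $q$ exchanged, gives

$$E[G(p\xi)G'(q\xi)]=E[(T_qG)(p\xi)\,(T_pG')(q\xi)].$$

The Cauchy–Schwarz inequality and (4) complete the proof. □

## 3. Comparing k-cuts with a library

We place a deterministic relaxation between the library and the k-cuts. For $0<\delta<1$, let

$$Z_\delta=\{E[w(U)U]:\ 0\le w\le1/\delta,\ Ew(U)=1\},\qquad \tau_\delta(x)=\min_{u\in Z_\delta}ux.$$

The set $Z_\delta$ is compact and convex. It is a zonoid trimmed region in the sense of Koshevoy and Mosler [19].

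For nonzero $x\ge0$, choose $s(x)$ so that

$$A(x)=\{a\in[0,1]^n:ax\le s(x)\}$$

has volume $\delta$. For every $w$ as above, $E[(w(U)-1_{A(x)}(U)/\delta)(Ux-s(x))]\ge0$, with equality only if $w=1_{A(x)}/\delta$ almost everywhere. Hence the centroid of $A(x)$ is the unique minimizer of $ux$ over $Z_\delta$, and

$$\tau_\delta(x)=E[Ux\mid Ux\le s(x)]<s(x). \tag{5}$$

The relaxation is $\{x\ge0:\tau_\delta(x)\ge1\}$. A minimal function rarely cuts off a given point inside it. The k-cuts, if there are enough of them, usually cut off all of a given compact convex set outside it.

LEMMA 4. *If $x\ge0$ and $\tau_\delta(x)\ge1$, then $\Pr(\alpha^\varphi x\le1)\le\delta$ for every minimal function $\varphi$.*

PROOF. By (5), $s=s(x)>1$. Lemma 2 gives

$$(s-1)\Pr(\alpha^\varphi x\le1)\le E(s-\alpha^\varphi x)_+\le E(s-Ux)_+=\delta(s-\tau_\delta(x))\le\delta(s-1).\qquad\square$$

LEMMA 5. *Let $S\subseteq\mathbb R_+^n$ be compact and convex, with $\tau_\delta<1$ on $S$. The probability that some point of $S$ satisfies all the k-cuts with $k\in\mathcal K$ is at most $400n^2/(\delta K^*)$.*

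PROOF. We may assume that $S$ contains a nonzero point. The minimax theorem gives $u\in Z_\delta$ and $x^*\in S$ with

$$ux\le ux^*=\tau_\delta(x^*)<1\quad\text{for all }x\in S. \tag{6}$$

All entries of $u$ are positive, so $x^*\ne0$. Thus $u$ is the centroid of $A(x^*)$.

Let $A_i$ be the image of $A(x^*)$ under the map that halves coordinate $i$. This set is convex and has volume $\delta/2$, and its indicator is nonincreasing in each coordinate. Its centroid is $u$ with coordinate $i$ halved. Define a random $n\times n$ matrix $M$ by

$$M_{ij}=\overline{F_{ij}},\qquad F_{ij}(a)=(a_j/u_j-1)1_{A_i}(a).$$

Then $EM$ is $-\delta/4$ times the identity matrix.

To bound the variance of $M_{ij}$, let $W$ be coordinate $j$ of a uniform point of $A_i$. By the Brunn–Minkowski inequality, $\Pr(W\ge s)$ is log-concave in $s$, and it equals 1 at $s=0$. Hence

$$\Pr(W\ge s+s')\le\Pr(W\ge s)\Pr(W\ge s')\quad\text{for } s,s'\ge0.$$

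Integrating over $s$ and $s'$ gives $EW^2\le2(EW)^2\le2u_j^2$. Therefore $\sigma^2:=E[U_j^21_{A_i}(U)]\le\delta u_j^2$.

Let $\ell(a)$ be the length of the intersection of $A_i$ with the line through $a$ parallel to axis $j$. Then

$$a_j1_{A_i}(a)=\ell(a)1_{A_i}(a)-(\ell(a)-a_j)_+.$$

Both functions on the right are nonincreasing in every coordinate. Integrating first in $a_j$ shows that their squared norms are $3\sigma^2$ and $\sigma^2$. So $F_{ij}$ is a signed sum of three nonincreasing functions with norms at most $\sqrt{3\delta}$, $\sqrt\delta$ and $\sqrt{\delta/2}$. Lemma 3 and the triangle inequality give

$$\mathrm{Var}\,M_{ij}\le\frac{2\delta}{K^*}\Big(\sqrt3+1+\frac1{\sqrt2}\Big)^2\le\frac{24\delta}{K^*}. \tag{7}$$

Suppose now that $x\in S$ satisfies all the k-cuts. Then $x\ne0$, and (6) gives $(\alpha^k-u)x\ge0$ for every $k\in\mathcal K$. Put $y_j=u_jx_j$. For each $i$,

$$(My)_i=\frac1{|\mathcal K|}\sum_{k\in\mathcal K}1_{A_i}(\alpha^k)\,(\alpha^k-u)x\ge0.$$

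Thus $(M-EM)y\ge\frac\delta4y\ge0$ with $y\neq 0$. It follows that the Frobenius norm of $M-EM$ is at least $\delta/4$. By (7) and Markov's inequality, this has probability at most $384n^2/(\delta K^*)$. □

THEOREM 1. *Let $f_1,\dots,f_n$ be independent and uniform in $\mathbb T^m$. Let the costs $c$, the closed convex set $X$, a library $\mathcal F$ of $N$ minimal functions, and a set $\mathcal K$ of multipliers be fixed in advance. Then*

$$\Pr\big(z(\mathcal F)>z(\mathcal K)\big)\le40\,n\sqrt{N/K^*}.$$

*In particular, this probability is at most*

*(i) $90n\sqrt{N/K}$ for $K$ pairwise coprime multipliers of one row;*

*(ii) $160n\sqrt{N(1+\ln K)/K}$ for all the multipliers $k\le K$ of one fractional row;*

*(iii) $40n\sqrt{C_\varepsilon N/K^{1-\varepsilon}}$ for any $K$ multipliers and any $\varepsilon>0$.*

PROOF. We may assume $40n\sqrt{N/K^*}<1$, so that $\delta=20n/\sqrt{NK^*}<1$. Let

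$$v=\inf\{cx:x\in X,\ \tau_\delta(x)\ge1\}.$$

If $v'>v$, fix $x\in X$ with $\tau_\delta(x)\ge1$ and $cx\le v'$. By Lemma 4, the library cuts off $x$ with probability at most $N\delta$. Letting $v'$ decrease to $v$ gives $\Pr(z(\mathcal F)>v)\le N\delta$. This also holds trivially when $v=\infty$.

If $v'<v$, Lemma 5 applies to $S=\{x\in X:cx\le v',\ \|x\|\le L\}$ for every $L$. Letting $v'$ increase to $v$ and $L$ to infinity gives $\Pr(z(\mathcal K)<v)\le400n^2/(\delta K^*)$.

The two estimates add up to $40n\sqrt{N/K^*}$. Parts (i)–(iii) follow from Lemma 1. □

Example 1 shows that the number of k-cuts in (ii) must grow at least linearly with $n$, even for $N=1$. The next example shows that it must grow linearly with $N$, however the multipliers are chosen.

EXAMPLE 2. Let $X=\mathbb R^n_+$ and $c>0$, and let $\mathcal F$ consist of the GMICs of $N$ fractional rows. This is a set of k-cuts of effective size $N$, so $z(\mathcal F)\ge v$ except with probability $400n^2/(\delta N)$.

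Here $v$ is positive and attained. By Lemma 4, a fixed minimizer satisfies all the cuts of $\mathcal K$ strictly, except with probability $|\mathcal K|\delta$. When it does, scaling it down gives $z(\mathcal K)<v$. Optimizing $\delta$, we get

$$\Pr\big(z(\mathcal F)>z(\mathcal K)\big)\ge1-40n\sqrt{|\mathcal K|/N}.\qquad\square$$

## 4. The bound given by accumulated k-cuts

From now on $X=\mathbb R^n_+$ and $c>0$. For $\lambda\ge0$ and $u>0$, put

$$\psi(\lambda)=-\ln Ee^{-\lambda V},\qquad I(u)=\max_{\lambda\ge0}(\psi(\lambda)-\lambda u).$$

The derivative $\psi'(\lambda)=1/\lambda-1/(e^\lambda-1)$ decreases from $\frac12$ to 0. Hence $I$ is nonincreasing and vanishes for $u\ge\frac12$. For $t>0$, define

$$R(t)=\sum_{j=1}^nI(c_j/t),\qquad n_t=|\{j:c_j<t\}|.$$

Up to a factor polynomial in $n_t$ and $R(t)$, it takes $e^{R(t)}$ cuts to reach the bound $t$. The rate function $I$ plays the same role in [10]. Inequality (9) below is a comparison between halfspace depth and the Cramér transform, of the kind proved by Brazitikos and Chasapis [5]; see also [20]. We include its short proof.

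THEOREM 2. *Let the columns be independent and uniform, $X=\mathbb R^n_+$, $c>0$ and $t>0$.*

*(i) Every fixed library of $N$ minimal functions satisfies $\Pr(z(\mathcal F)\ge t)\le Ne^{-R(t)}$.*

*(ii) Every fixed set of multipliers satisfies $\Pr(z(\mathcal K)<t)\le2200\,n_t^2\,(R(t)+2)\,e^{R(t)}/K^*$.*

PROOF. Write $R=R(t)$.

(i) We may assume $R>0$. Let $\lambda_j$ attain the maximum in $I(c_j/t)$. Then $\lambda\ne0$, and the point $x=t\lambda/(c\lambda)$ has cost $t$. If it satisfies all the cuts strictly, then $z(\mathcal F)<t$. Markov's inequality applied to $e^{-\alpha^\varphi\lambda}$ gives

$$\Pr(z(\mathcal F)\ge t)\le e^{-R}\sum_{\varphi\in\mathcal F}\prod_{j=1}^n\Big(e^{\psi(\lambda_j)}Ee^{-\lambda_j\varphi(f_j)}\Big). \tag{8}$$

By Lemma 2, each factor in the product is at most 1.

(ii) We first discard the variables with $c_j\ge t$. Suppose that the bound is at least $t$ without them, and let $x$ satisfy all the cuts. If the discarded variables sum to $b$, they cost at least $tb$ and contribute at most $b$ to each cut. By scaling, the remaining variables cost at least $t(1-b)$, so $cx\ge t$. Discarding these variables does not change $R$. We may therefore assume $n=n_t\ge1$.

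We claim that every $x\ge0$ with $cx\le t$ satisfies

$$q:=\Pr(Ux\le1)\ge\delta:=\frac{e^{-R}}{2e(R+2)}. \tag{9}$$

Clearly $q>0$, and we may assume $q<1$. For every $\mu\ge0$,

$$\ln Ee^{\mu(1-Ux)}\ge\sum_j\big(\mu x_jc_j/t-\psi(\mu x_j)\big)\ge-R.$$

The distribution function of $Ux$ is log-concave, again by the Brunn–Minkowski inequality. So there is $\beta>0$ such that $\Pr(Ux\le1+y)\le\min\{1,qe^{\beta y}\}$ for all real $y$. For $\mu=s\beta$ with $0<s<1$, it follows that

$$e^{-R}\le Ee^{\mu(1-Ux)}=\int_{-\infty}^\infty\mu e^{-\mu y}\Pr(Ux\le1+y)\,dy\le\frac{q^s}{1-s}.$$

Take $s=(R+1)/(R+2)$. Since $R/s\le R+1$ and $(R+2)^{1/s}\le2(R+2)$, we obtain (9).

By (5) and (9), $\tau_\delta<1$ on the simplex $\{x\ge0:cx\le t\}$. Lemma 5 now gives (ii), because $800e<2200$. □

We specialize to $c_j=j$. Up to scale, this idealizes the smallest reduced costs of a large random knapsack problem, which are roughly evenly spaced. Below, *with high probability* means with probability tending to 1.

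THEOREM 3. *Let the columns be independent and uniform, $X=\mathbb R_+^n$ and $c_j=j$. Let $K\to\infty$ with $n\ge2\ln K$, and fix $\varepsilon>0$.*

*(i) For any prescribed sets $\mathcal K$ of $K$ multipliers,*

$$\frac{z(\mathcal K)}{\ln K}\to\kappa\qquad\text{and}\qquad\frac{\max_{k\in\mathcal K}z(\{k\})}{\ln K}\to1\qquad\text{in probability.}$$

*(ii) Any prescribed libraries of at most $K$ minimal functions satisfy $z(\mathcal F)\le(\kappa+\varepsilon)\ln K$ with high probability.*

*(iii) If every function in these libraries has variance at most $\frac1{12}-\eta$, for a fixed $\eta>0$, then (ii) holds with the smaller constant $(1/\kappa+\eta/100)^{-1}$ in place of $\kappa$.*

PROOF. We may assume $\varepsilon<1$. Since $I(u)=\int_0^\infty(\psi'(\lambda)-u)_+\,d\lambda$, we have

$$\int_0^{1/2}I(u)\,du=\frac12\int_0^\infty\Big(\frac1\lambda-\frac1{e^\lambda-1}\Big)^2d\lambda=\frac{\ln(2\pi)-\gamma-\frac12}2=\frac1\kappa.$$

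The middle integral arises in [10], and its closed form is given by Finch and Sebah [12]. Since $I$ is monotone and integrable, the Riemann sum $R(t)/t$ tends to $1/\kappa$ as $t\to\infty$ with $n\ge t/2$.

We have $n_t\le t$, and $K^*=K^{1-o(1)}$ by Lemma 1. Theorem 2 with $t=(\kappa\pm\varepsilon)\ln K$ therefore proves (ii) and the first limit in (i).

A single k-cut has bound at least $t$ exactly when $\alpha_j^k\le j/t$ for all $j$. For $t\le n$, this event has probability

$$b(t)=\prod_{j\le t}(j/t)=e^{-t+O(\ln t)}.$$

It occurs for some $k\in\mathcal K$ with probability at most $Kb(t)$. Its indicator is a nonincreasing function of $\alpha^k$. So by Lemma 3 and Chebyshev's inequality, it occurs for no $k$ with probability at most $2/(K^*b(t))$. Taking $t=(1\pm\varepsilon)\ln K$ proves the second limit.

For (iii), let $1\le\lambda\le2$. The function $e^{-\lambda u}-u^2/6$ is convex on $[0,1]$, so Lemma 2 gives

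$$Ee^{-\lambda\varphi(f_j)}\le e^{-\psi(\lambda)}-\eta/6\le e^{-\psi(\lambda)-\eta/6}.$$

In (8), we have $\lambda_j\in[1,2]$ when $j/t\in[\psi'(2),\psi'(1)]$. This interval has length greater than $0.07$. For large $t\le2n$, the right side of (8) is thus at most $Ke^{-R(t)-\eta t/100}$, and (iii) follows. □

Every k-cut function has variance $\frac1{12}$. Among the usual one-row functions there are no others.

LEMMA 6. *Let $m=1$. A continuous piecewise linear minimal function with variance $\frac1{12}$ is the function of a k-cut. Every other such function has smaller variance.*

PROOF. By Lemma 2, the variance is at most $\frac1{12}$. Suppose that equality holds. Integrating (3) over $0\le y\le1$ shows that (3) is then an equality for every $y$. Hence $\varphi(f_1)$ is uniform.

The zero set of $\varphi$ is a proper closed subset of $\mathbb T$ that contains 0 and is closed under addition. It is therefore $\frac1k\mathbb Z/\mathbb Z$ for some $k$. By subadditivity, $\varphi(r)=h(kr)$, where $h$ is subadditive and vanishes only at 0. Also $h(\theta)=1$ for $\theta=\theta_k$.

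Let $a$ and $-b$ be the slopes of $h$ to the right and left of 0. Subadditivity gives $h(r)\le\min\{ar,b(1-r)\}$ on $[0,1]$. At $r=\theta$ this yields $1/a\le\theta$ and $1/b\le1-\theta$. For small $y>0$, the set $\{h\le y\}$ has length $y(1/a+1/b)$, which must equal $y$. Both inequalities are therefore equalities, and $h\le g_\theta$. The two functions are continuous and have the same mean, so they coincide. □

For instance, let $f_0=\frac12$, and fix a continuous piecewise linear minimal function $\varphi$ that does not define a k-cut. Scaling the row and applying $\varphi$ gives the functions $r\mapsto\varphi(kr)$ with $k$ odd. They all have the variance of $\varphi$. By Theorem 3(iii), this family has a strictly smaller constant than the k-cuts.

To speak of the gap closed, we need rational data. Let $D$ be prime and $\Gamma=\frac1D\mathbb Z/\mathbb Z$. Minimal functions on $\Gamma$ are defined by the same three conditions as before.

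THEOREM 4. *Let $m=1$ and $f_0\in\Gamma\setminus\{0\}$, and let $f_1,\dots,f_n$ be independent and uniform in $\Gamma$. Let $X=\mathbb R^n_+$, $c_j=j$ and $n\ge\ln^2D$. Let $z_{IP}$ be the minimum of $cx$ over (1), and let $z_{all}$ be the bound of all the k-cuts. As the prime $D$ tends to infinity:*

*(i) $z_{IP}/\ln^2D\to3/(2\pi^2)$ and $z_{all}/\ln D\to\kappa$ in probability.*

*(ii) For fixed $\varepsilon>0$, any prescribed libraries of at most $N$ minimal functions on $\Gamma$, where $N\ge D$, have bound at most $(\kappa+\varepsilon)\ln N$ with high probability.*

PROOF. For an integer $1\le t\le\ln^2D$, the number of $x\in\mathbb Z^n_+$ with $cx=t$ is the partition number $p(t)$. Hardy and Ramanujan [16] proved that $\ln p(t)\sim\pi\sqrt{2t/3}$.

Each such $x$ solves (1) with probability $1/D$. Two distinct such vectors are linearly independent modulo $D$. Indeed, $x'\equiv ax$ implies $t\equiv at$, so $a\equiv1$ and $x'=x$. The corresponding events are therefore pairwise independent. The union bound and Chebyshev's inequality give

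$$\Pr(z_{IP}\le t)\le tp(t)/D,\qquad\Pr(z_{IP}>t)\le D/p(t).$$

This proves the first limit.

For (ii), sort the values of a minimal function $\varphi$ as $h_0\le\dots\le h_{D-1}$, and put $H_s=h_0+\dots+h_s$. The Cauchy–Davenport inequality [6] states that $|A+B|\ge\min\{D,|A|+|B|-1\}$ for nonempty $A,B\subseteq\Gamma$. As in [3, Theorem 3.1], it gives $h_s\le h_i+h_{s-i}$ for $0\le i\le s$.

Summing over $i$ yields $(s+1)h_s\le2H_s$, so $H_s/(s(s+1))$ is nonincreasing for $s\ge1$. Since $H_{D-1}=D/2$, we get $H_s\ge\sum_{i=0}^s i/(D-1)$, with equality at $s=D-1$. By majorization,

$$Ee^{-\lambda\varphi(f_j)}\le\frac1D\sum_{i=0}^{D-1}e^{-\lambda i/(D-1)}\le e^{\lambda/D-\psi(\lambda)}.$$

Inequality (8) used only independence of the columns. In it, $\lambda_j\le t/j$ because $\psi'(\lambda)<1/\lambda$, and $\lambda_j=0$ for $j\ge t/2$. Hence

$$\Pr(z(\mathcal F)\ge t)\le Ne^{-R(t)+t^2/D}.$$

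Put $t=(\kappa+\varepsilon)\ln N$. If $t\le\ln^2D$, the right side tends to zero. Otherwise $z(\mathcal F)\le z_{IP}<t$ with high probability. This proves (ii). It also gives the upper estimate for $z_{all}$, since there are fewer than $D$ distinct k-cuts.

For the lower estimate, multiply the row by a unit modulo $D$ so that $f_0=(D-1)/(2D)$. This permutes the k-cuts and preserves the distribution of the columns. Let $\mathcal K$ consist of the odd $k\le D/\ln^2D$. For these, $\theta_k=\frac12-\frac k{2D}\in[\frac14,\frac12]$.

Write $f_j=\lfloor D\xi_j\rfloor/D$, with the $\xi_j$ independent and uniform in $[0,1)$. Replacing $f_j$ by $\xi_j$ changes each coefficient of these cuts by at most $4k/D\le4/\ln^2D$. Suppose that $x$ satisfies the original cuts and $cx\le\kappa\ln D$. Then $\sum_jx_j\le\kappa\ln D$, so $x/(1-4\kappa/\ln D)$ satisfies the new cuts. By Theorem 3, the bound of the new cuts divided by $\ln D$ tends to $\kappa$ in probability. The lower estimate follows. □

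In this model, the k-cuts close a fraction of the gap asymptotic to $2\pi^2\kappa/(3\ln D)\approx17.3/\ln D$. A prescribed library needs at least $D^{2-o(1)}$ functions to double their bound. It needs $D^{\Omega(\ln D)}$ functions to close a fixed positive fraction of the gap.

The logarithmic growth in Theorem 3 agrees qualitatively with the diminishing returns in Tables 6 and 7 of [7]. It does not explain Table 8 there, where additional k-cuts give almost nothing on problems with many constraints. For large $m$, our model predicts a gain by a factor of about $\ln(50m)/\ln m$ from using fifty multipliers in each row. This tends to 1 too slowly to account for that table.

## 5. Extension to mixed integer programs

Let $m=1$, and suppose that the row also contains continuous variables $y_i\ge0$, with fixed coefficients $\bar g_i\ne0$ and reduced costs $d_i>0$. The mixed k-cut of [7], scaled to have right-hand side 1, is

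$$\alpha^kx+\sum_{i:\bar g_i>0}\frac{k\bar g_i}{\theta_k}y_i+\sum_{i:\bar g_i<0}\frac{k|\bar g_i|}{1-\theta_k}y_i\ge1. \tag{10}$$

As observed in [7], these cuts deteriorate when $k$ grows. The useful range of multipliers is governed by

$$\omega=\min_i d_i/|\bar g_i|,$$

the least cost of moving the row by one unit with a continuous variable.

THEOREM 5. *Fix $f_0\neq 0$. Let $f_1,\dots,f_n$ be independent and uniform in $\mathbb T$, and let $c_j=j$. Let $z_{mix}$ be the infimum of $cx+dy$ over $x,y\ge0$ subject to (10) for all multipliers $k$. If $\omega\to\infty$ with $n\ge2\ln\omega$, then $z_{mix}/\ln\omega\to\kappa$ in probability.*

PROOF. Choose $i$ attaining the minimum in $\omega$, and put $y_i=1/d_i$. This costs 1 and satisfies every cut with $k\ge\omega$. By Theorem 3, with high probability the remaining cuts can be satisfied using $x$ alone, at cost at most $(\kappa+\varepsilon)\ln\omega$.

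Conversely, let $\mathcal K$ consist of the $k\le\omega/\ln^2\omega$ with $\theta_k\in[\frac14,\frac34]$. The integers with $\theta_k$ in this interval have positive density, by periodicity if $f_0$ is rational and by equidistribution otherwise. Hence $\ln|\mathcal K|\sim\ln\omega$.

In each of these cuts, the coefficient of $y_i$ is at most $4d_i/\ln^2\omega$. If $(x,y)$ is feasible and costs at most $\kappa\ln\omega$, the continuous variables therefore contribute at most $4\kappa/\ln\omega$ to each cut. So $x/(1-4\kappa/\ln\omega)$ satisfies the pure cuts (2) for all $k\in\mathcal K$. Theorem 3(i) gives the lower estimate. □

We do not know the best dependence on $n$ in Theorem 1. Examples 1 and 2 leave open the possibility that about $n+N$ k-cuts of one row suffice, up to logarithmic factors.
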